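# The Horizon Exponent of Natural Policy Gradient with Log-linear Policy Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether low-dimensional features reduce the *number* of iterations of natural policy gradient, and not only their cost. We consider the unregularized log-linear algorithm with geometrically increasing step sizes, on linear Markov decision processes with $d$ features and effective horizon $H=1/(1-\gamma)$. The best known bound for reaching accuracy $\varepsilon$ is $O(H\log(H/\varepsilon))$ iterations. We show that $O(d^2H^{1-2^{-d-1}}\log(dH/\varepsilon))$ iterations suffice, on any state space and with no distribution mismatch coefficient. Conversely, for every fixed growth ratio of the step sizes, we construct instances with $4k+8$ features that require $\Omega(H^{1-(3/4)^k})$ iterations. The exponent of the horizon is therefore $1-e^{-\Theta(d)}$. Every fixed dimension gives a polynomial saving, twelve features already rule out a polylogarithmic bound, and the complexity becomes $\Omega(H)$ at $d=\Theta(\log\log H)$. The same law holds for policy iteration.

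## 1 Introduction

In a discounted Markov decision process (MDP), an agent must account for rewards that arrive about $H=1/(1-\gamma)$ steps in the future. Policy optimization methods do so by repeatedly evaluating a parametrized policy and improving it. Their cost is the product of the work per iteration and the number of iterations. We study the second factor for natural policy gradient (NPG; Kakade, 2002).

In the tabular setting, Xiao (2022) proved that geometrically increasing step sizes give linear convergence. Johnson et al. (2023) obtained the rate $\gamma^T$ with adaptive steps. They also showed that no step sizes improve on this rate during the first $n$ iterations on an MDP with $2n+1$ states. Nanda and Chen (2026) proved the corresponding $O(H\log(H/\varepsilon))$ iteration bound for a prescribed doubling schedule. Other lower bounds concern constant step sizes (Barua and Khodadadian, 2026), or the dependence of policy iteration on the number of states (Fearnley, 2010; Hollanders et al., 2012; Zhong and Ye, 2026).

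On large state spaces, NPG is run over log-linear policies built from $d$ features (Agarwal et al., 2021). Alfano and Rebeschini (2022) and Yuan et al. (2023) showed that geometric step sizes still give linear convergence. Their rate is $1-1/\nu_\mu$, where $\nu_\mu\ge H$ is a distribution mismatch coefficient. Chen and Maguluri (2025) and Nanda and Chen (2026) gave distribution-free rates under function approximation, with an iteration count of order $H$ up to logarithms.

In these results the dimension can affect the cost of an iteration and the error floor, but it never improves the rate. Yet the algorithm of Alfano and Rebeschini is a recursion in $\mathbb R^d$, whereas the instance of Johnson et al. spends new states on each slow iteration. It is natural to ask how long a recursion in fixed dimension can remain slow.

We answer this question for linear MDPs, where the bias error vanishes. The worst-case number of iterations is

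$$H^{1-e^{-\Theta(d)}}$$

up to factors polynomial in $d$ and logarithmic in $H$. To our knowledge, this gives both the first bound for this algorithm on linear MDPs that is sublinear in $H$, and the first polynomial lower bound in fixed dimension for a fixed growth ratio.

The upper bound rests on the following observation. When progress is slow, each policy rarely visits the states that carry its own Bellman residual, while later policies visit them more and more. This forces many visitation distributions close to a common hyperplane, and the argument can be repeated only $d$ times. The comparison of residuals with later policies is in the spirit of Radzik's (1992) analysis of the one-dimensional Newton method. The induction is an approximate analogue of the search for large incident subconfigurations of points and hyperplanes (Apfelbaum and Sharir, 2007; Singer and Sudan, 2021).

The lower bounds delay good actions with short-lived decoys, an idea due to Friedmann (2009) and Fearnley (2010). To do this with few features, we build a counter from slack matrices of regular polygons, which have rank three whatever their size (see Fiorini et al., 2012).

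Section 2 fixes the setting and Section 3 describes the update. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Setting

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with a measurable state space, a finite action space, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. We write $V^\pi$ and $Q^\pi$ for the value and action-value functions of a policy $\pi$, and $V^\star$ and $Q^\star$ for the optimal ones.

For bounded $f:\mathcal S\to\mathbb R$, let $Pf(s,a)=\int f(s')P(ds'|s,a)$, so that $Q^\pi=r+\gamma PV^\pi$. Let $P_\pi$ be the state transition operator of $\pi$, and let $G_\pi=\sum_{j\ge0}\gamma^jP_\pi^j$. We use the performance difference identity in the form

$$V^\pi-U=G_\pi\big(\langle\pi,r+\gamma PU\rangle-U\big),\tag{1}$$

which holds for every bounded $U$. The inner product is taken over actions, state by state.

### 2.1 Notation

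We write $\pi^t$ for the $t$-th iterate and $V^t,Q^t,G_t$ for the associated objects. For a measure $p$, we write $p(f)=\int f\,dp$, and $\|p\|=|p|(\mathcal S)$ is its total variation norm. Inequalities between functions hold pointwise. The letter $C$ denotes absolute constants.

## 3 Natural policy gradient and averaged values

*Policy class* — Given a bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, a log-linear policy is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$. We call $\theta^\top\phi$ its logits. We measure the initial policy by

$$D_0=\sup_{s,a}\log\frac1{\pi^0(a|s)},$$

which equals $\log|\mathcal A|$ when $\theta_0=0$.

*Natural policy gradient* — Each iteration adds $\eta_t\widehat Q^t$ to the logits, where $\widehat Q^t$ estimates $Q^t$. Hence

$$\pi^t(a|s)\propto\pi^0(a|s)\exp\Big(\sum_{j<t}\eta_j\widehat Q^j(s,a)\Big).\tag{2}$$

This is a softened greedy step on an average of past values (Vieillard et al., 2020; Nanda and Chen, 2026). For $t\ge1$, define

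$$\beta_t=\sum_{j<t}\eta_j,\qquad \bar V^t=\frac1{\beta_t}\sum_{j<t}\eta_jV^j,\qquad \bar Q^t=r+\gamma P\bar V^t.$$

With $\alpha_t=\eta_t/\beta_{t+1}$, we have

$$\bar V^{t+1}=\bar V^t+\alpha_t(V^t-\bar V^t),\qquad \bar Q^{t+1}=\bar Q^t+\alpha_t(Q^t-\bar Q^t).\tag{3}$$

If $\eta_{t+1}\ge q\eta_t$ for all $t$, with $q>1$, then $\alpha_t\ge\alpha:=1-1/q$. Policy iteration is the case in which $\alpha_t=1$ and $\pi^t$ is exactly greedy for $\bar Q^t=Q^{t-1}$.

## 4 Main results

We first state the assumptions and the algorithm, and then the upper and lower bounds.

### 4.1 Algorithm and linear function approximation

**Assumption 4.1** (Linear MDP; Jin et al., 2020). There are $v_r\in\mathbb R^d$ and finite signed measures $\psi=(\psi_1,\dots,\psi_d)$ on $\mathcal S$ such that $r=\langle\phi,v_r\rangle$ and $P(\cdot|s,a)=\langle\phi(s,a),\psi(\cdot)\rangle$.

The span of the features then contains the constants and every $Q^\pi$. A finite MDP satisfies the assumption exactly when this span contains $r$ and all the functions $P(s'|\cdot,\cdot)$.

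**Assumption 4.2** (Estimation error). At each iteration, an oracle returns $\widehat w_t$ such that $\widehat Q^t=\widehat w_t^\top\phi$ satisfies $\|\widehat Q^t-Q^t\|_\infty\le\tau$.

We call the algorithm *exact* when $\tau=0$.

> **Algorithm 1: Log-linear NPG**
>
> **Input:** step sizes $(\eta_t)_{t\ge0}$, initial parameter $\theta_0$.
>
> **For** $t=0,1,\dots$: obtain $\widehat w_t$ for $\pi^t=\pi_{\theta_t}$, and set $\theta_{t+1}=\theta_t+\eta_t\widehat w_t$.

**Remark 4.3** (Mean-square errors). Alfano and Rebeschini (2022) bound the mean-square error by $\varepsilon_{\rm stat}$ under a distribution that dominates $\rho/H$, for a chosen state-action distribution $\rho$. If the feature set is compact and $\rho$ is a G-optimal design (Kiefer and Wolfowitz, 1960), then $\|w^\top\phi\|_\infty^2\le d\,\rho((w^\top\phi)^2)$ for all $w$. In a linear MDP, their assumption then implies ours with $\tau=\sqrt{dH\varepsilon_{\rm stat}}$.

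### 4.2 Dependence on the horizon

**Theorem 4.4** (Sublinear dependence on the horizon). *Let Assumptions 4.1 and 4.2 hold, and let $\eta_0>0$ and $\eta_{t+1}\ge q\eta_t$ for some $q>1$. If $\varepsilon\in(0,1]$ and $\varepsilon\ge40dH^2\tau$, then Algorithm 1 satisfies $\|V^\star-V^T\|_\infty\le\varepsilon$ for every*

$$T\ \ge\ \frac{C}{\alpha^2}\,d^2H^{1-2^{-d-1}}\log\frac{2dH}{\varepsilon}+\frac1\alpha\log\Big(1+\frac{D_0}{\eta_0}\Big).$$

*The same holds for exact policy iteration, with $\alpha=1$ and without the last term.*

The schedule needs no knowledge of the instance. For example, $\eta_t=2^t$ is admissible.

**Theorem 4.5** (Lower bound for NPG). *Fix $q>1$ and $\eta_0>0$. There are $c=c(q)>0$ and $H_0=H_0(q,\eta_0)$ with the following property. For every $H\ge H_0$ and every integer $k\ge1$, there are a finite linear MDP with $d=4k+8$ and an initial parameter with $D_0\le H^9$ such that exact NPG with $\eta_t=\eta_0q^t$ satisfies*

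$$\|V^\star-V^T\|_\infty>1\qquad\text{for all }T\le cH^{1-(3/4)^k}.$$

*One may further require either that $|\mathcal A|\le H$ or that $\theta_0=0$.*

Some bound on $D_0$ is needed for the statement to be meaningful, since an arbitrarily poor initialization causes an arbitrarily long delay. With $D_0\le H^9$, initialization contributes only $O(\log H)$ iterations to Theorem 4.4.

**Theorem 4.6** (Lower bound for policy iteration). *There are absolute constants $c,H_0>0$ such that, for every $H\ge H_0$ and $k\ge1$, there are a finite linear MDP with $d=6k+8$ and an initial policy for which policy iteration satisfies $\|V^\star-V^T\|_\infty>1$ for all $T\le cH^{1-(3/4)^k}$.*

To combine the bounds, fix $q$ and $\eta_0$. Let $T(d,H)$ be the largest number of iterations that exact NPG needs to reach error at most $1$, over linear MDPs with $d$ features and initial policies with $D_0\le H^9$. For $d\ge12$ and large $H$, Theorems 4.4 and 4.5 give

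$$H^{1-(3/4)^{\lfloor d/4\rfloor-2}}\ \lesssim\ T(d,H)\ \lesssim\ d^2H^{1-2^{-d-1}}\log(dH),$$

with constants independent of $d$ and $H$. In particular, twelve features can force $\Omega(H^{1/4})$ iterations.

**Remark 4.7** (Critical dimension). Since the constants do not depend on $d$, the dimension may grow with $H$. If $d\le0.99\log_2\log H$, then $H^{2^{-d-1}}$ outgrows every power of $\log H$, so $T(d,H)=o(H)$. If $d\ge10\log_2\log H$, then $(3/4)^{\lfloor d/4\rfloor-2}\log H=O(1)$, so $T(d,H)=\Omega(H)$. Above this dimension, the general $O(H\log H)$ bound is tight up to its logarithm.

## 5 Analysis

### 5.1 Upper bound

We need two lemmas. The first relates the progress of the algorithm to the Bellman residual of the averaged values.

**Lemma 5.1.** *Let $t\ge1$ and $\xi\ge2\tau+D_0/\beta_t$. Define*

$$f_t=\max_a\bar Q^t(\cdot,a)-\bar V^t+2\tau,\qquad g_t=Q^t-\bar Q^t+2\xi H.$$

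*Then:*

*(a) $f_t\ge0$;*

*(b) $Q^\pi-\bar Q^t\le\gamma PG_\pi f_t$ for every policy $\pi$;*

*(c) $V^t-\bar V^t\ge G_tf_t-2\xi H$, and hence $g_t\ge\gamma PG_tf_t\ge0$;*

*(d) $\|f_{t+1}\|_\infty\le(1-\alpha_t)\|f_t\|_\infty+\alpha_t\|g_t\|_\infty$.*

*Proof of Lemma 5.1.* The normalizing constants in (2) telescope. With Jensen's inequality, this gives

$$\beta_t\big(\max_a\bar Q^t+\tau\big)\ge\log\big\langle\pi^0,e^{\sum_{j<t}\eta_j\widehat Q^j}\big\rangle=\sum_{j<t}\log\big\langle\pi^j,e^{\eta_j\widehat Q^j}\big\rangle\ge\beta_t(\bar V^t-\tau),$$

which is (a). Part (b) follows from (1) with $U=\bar V^t$, after applying $\gamma P$.

At each state, $\pi^t$ maximizes $\langle p,\sum_{j<t}\eta_j\widehat Q^j\rangle-\mathrm{KL}(p,\pi^0)$ over action distributions $p$. Comparison with a point mass gives $\langle\pi^t,\bar Q^t\rangle\ge\max_a\bar Q^t-\xi$. Thus $\langle\pi^t,\bar Q^t\rangle-\bar V^t\ge f_t-2\xi$, and (1) gives (c).

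Finally, (3), (c) and $G_tf_t\ge f_t$ give

$$f_{t+1}\le f_t+\alpha_t\sup(Q^t-\bar Q^t)-\alpha_t(f_t-2\xi H).$$

Since $f_{t+1}\ge0$, this proves (d). ∎

For policy iteration, (a) and the greedy inequality are immediate. The lemma then holds with $\tau=0$ and any $\xi>0$.

The second lemma is the source of the saving in the horizon. Set $\sigma=2^{-d-1}$.

**Lemma 5.2.** *Let $p_1,\dots,p_n$ be probability measures on $\mathcal S$ that span a space of dimension at most $d$. Let $f_1,\dots,f_n:\mathcal S\to[0,1]$ and $b,u_0>0$ satisfy*

$$p_i(f_i)\le u_0,\qquad p_j(f_i)\ge(j-i+1)\,b\qquad\text{for all }i\le j.$$

*Then $nb\le33d\,u_0^{\sigma}$.*

*Proof of Lemma 5.2.* Note that $nb\le p_n(f_1)\le1$. Call a triple $(k,m,u)$ *feasible* if there are a set $I\subseteq\{1,\dots,n\}$ with $|I|b\ge m$, a space $E$ of signed measures with $\dim E\le k$, and measures $\tilde p_i\in E$ with $\|p_i-\tilde p_i\|\le u$ for $i\in I$. Feasibility implies $m\le1$.

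We claim that if $(k,m,u)$ is feasible, $k\le d$ and $u_0\le u\le m/4$, then $k\ge1$ and

$$\Big(k-1,\ \frac{m^2}{33d},\ \frac{33du}{m}\Big)\quad\text{is feasible.}\tag{4}$$

Let $j=\max I$, and let $J$ consist of the $\lceil|I|/2\rceil$ smallest elements of $I$. For $i\in J$ we have $j-i+1\ge|I|/2$, so

$$\tilde p_j(f_i)\ge\frac m2-u\ge\frac m4,\qquad|\tilde p_i|(f_i)\le p_i(f_i)+u\le2u.\tag{5}$$

In particular $E\ne\{0\}$, so $k\ge1$.

By Auerbach's lemma, $E$ has a basis $(\nu_l)$ of unit vectors such that every $p=\sum_lc_l\nu_l$ has $\max_l|c_l|\le\|p\|$. Let $\lambda=\sum_l|\nu_l|$, which has mass at most $d$. Choose densities $h_l=d\nu_l/d\lambda$ with $\sum_l|h_l(s)|=1$ at every $s$, and put $\ell_s(p)=\sum_lc_lh_l(s)$. Then $s\mapsto\ell_s(p)$ is a density of $p$ with respect to $\lambda$. For each $s$, the functional $\ell_s$ on $E$ has norm between $1/d$ and $1$.

Since $\|\tilde p_j\|\le2$, the first inequality in (5) gives $\lambda(f_i)\ge m/8$. Define

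$$Z_i=\{s:|\ell_s(\tilde p_i)|\le32u/m\}.$$

The second inequality in (5) gives $\int_{Z_i^c}f_i\,d\lambda\le m/16$. As $f_i\le1$, it follows that $\lambda(Z_i)\ge m/16$.

By averaging over $\lambda$, some state $s$ lies in at least $|J|m/(16d)$ of the sets $Z_i$. Their indices form a set $I'$ with $|I'|b\ge m^2/(32d)$. For $i\in I'$, the distance from $p_i$ to $\ker\ell_s$ is at most $u+32du/m\le33du/m$. This proves (4).

Now put $x=nb/(33d)<1$ and suppose that $x>u_0^\sigma$. Let $m_l=33d\,x^{2^l}$ and $u_l=u_0x^{1-2^l}$. For $0\le l\le d$,

$$u_0\le u_l\le x^{2^{d+1}-2^l}\le x^{2^l}\le m_l/4.$$

The triple $(d,m_0,u_0)$ is feasible, so by (4) each $(d-l,m_l,u_l)$ is feasible. For $l=d$, this contradicts the conclusion $k\ge1$ of the claim. ∎

*Proof of Theorem 4.4.* Let $\xi=\varepsilon/(10dH^2)$, so that $2\tau\le\xi/2$. Let $t_0\ge1$ be the first time with $D_0/\beta_{t_0}\le\xi/2$. Since $\beta_t\ge\eta_0q^{t-1}$ and $\log q\ge\alpha$,

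$$t_0\le2+\alpha^{-1}\log(2/\xi)+\alpha^{-1}\log(1+D_0/\eta_0).$$

For policy iteration take $t_0=1$. Lemma 5.1 applies at every $t\ge t_0$.

Choose $d$ state-action pairs whose features represent every $\phi(s,a)$ with coefficients in $[-2,2]$. Such a barycentric spanner is obtained by maximizing a determinant on the span of the features to within a factor of two (Awerbuch and Kleinberg, 2008). If $\rho$ is uniform on these pairs, then $\|g\|_\infty\le2d\rho(g)$ for every nonnegative $g$ in the span of the features. Set

$$\delta_t=\rho(g_t),\qquad F_t=\|f_t\|_\infty.$$

Then $\|g_t\|_\infty\le2d\delta_t$, and both $\delta_t$ and $F_t$ are at most $2H$.

Let $t_1$, possibly infinite, be the first $t\ge t_0$ with $\delta_t\le4\xi H$. We first bound $t_1$. For $t_0\le t<t_1$ we have $\rho(Q^t-\bar Q^t)\ge\delta_t/2$, and therefore $F_t\ge2\xi$ by Lemma 5.1(b).

Define probability measures $p_t$ by $p_t(f)=\rho(PG_tf)/H$. Each is a mixture of the measures $P(\cdot|s,a)$, so all lie in the span of $\psi_1,\dots,\psi_d$. For $t_0\le t\le t'<t_1$, Lemma 5.1(b,c) and (3) give

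$$\gamma Hp_t(f_t)\le\delta_t,\tag{6}$$

$$\gamma Hp_{t'}(f_t)\ge\rho(Q^{t'}-\bar Q^{t'})+\sum_{j=t}^{t'-1}\alpha_j\rho(Q^j-\bar Q^j)\ge\frac\alpha2\sum_{j=t}^{t'}\delta_j.\tag{7}$$

Let $x_t=2d\delta_t/F_t$. Fix $x,\delta>0$, and take any $n$ times in $[t_0,t_1)$ at which $x_t\ge x$ and $\delta<\delta_t\le2\delta$. At these times, the functions $xf_t/(4d\delta)$ take values in $[0,1]$. By (6) and (7), Lemma 5.2 applies to them with $u_0=x/(2\gamma dH)$ and $b=\alpha u_0/4$. It gives $n\le132d\alpha^{-1}(2dH/x)^{1-\sigma}$. At most $\log_2(1/\xi)$ intervals $(\delta,2\delta]$ cover $(4\xi H,2H]$, so

$$\#\{t\in[t_0,t_1):x_t\ge x\}\le\frac{132d}{\alpha}\Big(\frac{2dH}{x}\Big)^{1-\sigma}\log_2\frac1\xi.\tag{8}$$

By Lemma 5.1(d), $F_{t+1}/F_t\le1-\alpha_t+\alpha_tx_t$. This is at most $e^{-\alpha/2}$ if $x_t<1/2$, and at most $\max\{1,x_t\}$ otherwise. In both cases,

$$\log\frac{F_{t+1}}{F_t}\le-\frac\alpha2+\sum_{l\ge0}\mathbf 1\{x_t\ge2^{l-1}\}.$$

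Sum over $t$ and apply (8) for each $l$. The series in $l$ converges because $1-\sigma\ge3/4$. Since $F_t\in[2\xi,2H]$ before $t_1$, we obtain

$$t_1-t_0\le C\alpha^{-2}d^2H^{1-\sigma}\log(H/\xi).$$

It remains to control the iterates from $t_1$ onwards. Let $\Delta_t=\|Q^\star-\bar Q^t\|_\infty$, and note that $\bar Q^t\le Q^\star$. Lemma 5.1(c) gives

$$V^t\ge\max_a\bar Q^t-2\xi H\ge V^\star-\Delta_t-2\xi H,\tag{9}$$

and hence $Q^\star-Q^t\le\gamma\Delta_t+2\xi H$. This has two consequences. First, $\Delta_t\le\gamma\Delta_t+\|g_t\|_\infty$, so $\Delta_{t_1}\le2dH\delta_{t_1}\le8d\xi H^2$. Second, by (3),

$$\Delta_{t+1}\le\Big(1-\frac{\alpha_t}{H}\Big)\Delta_t+\frac{\alpha_t}{H}\,2\xi H^2.$$

Thus $\Delta_T\le8d\xi H^2$ for all $T\ge t_1$, and (9) gives $\|V^\star-V^T\|_\infty\le10d\xi H^2=\varepsilon$. ∎

### 5.2 Lower bounds

The hard instances have a few *hub* states, each with a long list of increasingly good actions. These actions return to the hub through *gate* states. At each iteration, decoys lower the values of some gates. The hub's intended action avoids those gates, while its better actions visit them and look unattractive. The next lemma supplies the transition probabilities in low dimension.

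**Lemma 5.3.** *Let $k\ge1$ and $R\ge2$ be integers, and let $M\ge2$. There are an integer $N\in[M^{1-(3/4)^k},2M]$, a finite set $\mathcal G$, subsets $\mathcal G_n\subseteq\mathcal G$ and functions $u_m:\mathcal G\to[0,\infty)$, for $m,n\in\mathbb Z$, with the following properties. Write $W(m,n)=\sum_{g\in\mathcal G_n}u_m(g)$ and $y=m-n$.*

*(a) The functions $m\mapsto u_m(g)$ and the constants span a space of dimension at most $2k+1$.*

*(b) $\sum_gu_m(g)\le41R^3M$.*

*(c) $W(m,n)\ge Ry/10$ if $R\le y<RN$.*

*(d) $W(m,n)\le y(y-1)+4y^2M^{-1/4}$ if $y\ge0$. In particular, $W(n,n)=0$.*

*(e) For fixed $y\in\mathbb Z$, $W(m,n)\ge y(y-1)-o(1)$ as $M\to\infty$, uniformly in $k$ and $n$.*

*Proof of Lemma 5.3.* In this proof $\pi$ is the circle constant. Set $L_0=1$ and $L_{i+1}=L_i\lceil(M/L_i)^{1/4}\rceil$. Stop at the first index $k'$ with $k'=k$ or $L_{k'}\ge M$, and let $N=L_{k'}$. For $i<k'$,

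$$\max\{2,(M/L_i)^{1/4}\}\le L_{i+1}/L_i\le2(M/L_i)^{1/4}.$$

The bounds on $N$ follow by induction.

Let $B_i=2RL_{i+1}/L_i$, and define

$$\chi_B(y)=\frac{B^2}{\pi^2}\sin\frac{\pi y}{B}\sin\frac{\pi(y-1)}{B}=\frac{B^2}{2\pi^2}\Big(\cos\frac\pi B-\cos\frac{\pi(2y-1)}B\Big).$$

This function has period $B$. On the integers it satisfies $0\le\chi_B(y)\le y(y-1)$, and $\chi_B(y)\ge4y(y-1)/\pi^2$ when $1\le y\le B/2$. Put

$$\mathcal G=\{(i,j):0\le i<k',\ j\in\mathbb Z/B_i\mathbb Z\},\qquad\mathcal G_n=\{(i,\lfloor n/L_i\rfloor):0\le i<k'\},$$

$$u_m(i,j)=L_i\,\chi_{B_i}(\lfloor m/L_i\rfloor-j).$$

Each $u_m(i,j)$ is a linear combination of $1$ and the sine and cosine of $2\pi\lfloor m/L_i\rfloor/B_i$, which proves (a). The $L_i$ at least double at each step, so (b) follows from

$$\sum_gu_m(g)\le\sum_{i<k'}\frac{L_iB_i^3}{\pi^2}\le\frac{64R^3M^{3/4}}{\pi^2}\sum_{i<k'}L_i^{1/4}\le\frac{64R^3M}{\pi^2(1-2^{-1/4})}.$$

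Next, $W(m,n)=\sum_iL_i\chi_{B_i}(y_i)$, where $y_i=\lfloor m/L_i\rfloor-\lfloor n/L_i\rfloor$ is either $\lfloor y/L_i\rfloor$ or $\lceil y/L_i\rceil$.

For (c), choose $i$ with $RL_i\le y<RL_{i+1}$. Then $R\le y_i\le B_i/2$, $L_iy_i\ge y/2$ and $y_i-1\ge R/2$. The $i$-th term is therefore at least $Ry/\pi^2$.

For (d), the term $i=0$ is at most $y(y-1)$. A term with $i\ge1$ vanishes if $y\le L_i$, and is at most $2y^2/L_i$ otherwise. These bounds sum to at most $4y^2/L_1\le4y^2M^{-1/4}$.

For (e), keep only the term $\chi_{B_0}(y)$ and note that $B_0\ge M^{1/4}$. ∎

*Common structure* — We apply Lemma 5.3 with $M=c_0H$. The constants $K$, $R$ and $c_0$ are chosen in this order and depend at most on $q$. From now on $H$ is large, and asymptotic notation refers to $H\to\infty$, uniformly in $k$ and in all time indices. Note that $N\ge M^{1/4}\to\infty$. Let

$$\omega=1-\gamma^2\in[1/H,2/H],\qquad\zeta=e^{-1/N},\qquad v_n=n+\zeta^n.$$

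On $[-1,N]$, the sequence $v_n$ is positive and increasing, with increments $1-o(1)$ that are smaller than $1$.

The MDP has an absorbing *sink* with reward $0$, and $\ell\in\{2,3\}$ hubs $h_n$, indexed modulo $\ell$. Each hub has its own set of gates, a copy of $\mathcal G\cup\{\circ\}$. We regard $\mathcal G_n$ as a set of gates of $h_n$. There are two basic kinds of action.

- For $-1\le m\le N$, hub $h_m$ has the action *loop $m$*, with reward $\omega v_m$. It moves to the hub's gate $g\in\mathcal G$ with probability $K\omega\gamma^{-2}u_m(g)$, and otherwise to its gate $\circ$.
- Each gate has the action *home*, which has reward $0$ and returns to its hub.

By Lemma 5.3(b), a small enough $c_0$ makes these probabilities valid. It also ensures $\omega v_m\le1/10$ and $N+3\le H$.

If $h_m$ plays loop $m$ and its gates outside $\mathcal G_m$ play home, then its value is $v_m$, because $W(m,m)=0$. In particular,

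$$V^\star(h_0)\ge N-2.\tag{10}$$

More generally, suppose that $U(g)=\gamma(U(h)-Z(g))$ on the gates of a hub $h$, with $Z(\circ)=0$. Then its loops satisfy

$$(r+\gamma PU)(h,m)=\gamma^2U(h)+\omega\Big(v_m-K\sum_gu_m(g)Z(g)\Big).\tag{11}$$

We allow rewards in $[-2,1]$. The map $r\mapsto(r+2)/3$ restores the range $[0,1]$ without changing the feature dimension. It divides value gaps by three, and its effect on NPG is to divide the arbitrary constant $\eta_0$ by three.

The next lemma provides decoys that are attractive at a single time.

**Lemma 5.4.** *Let $X(t)=t+a_1+b_1\zeta^t$ and $Y(t)=t+a_2+b_2\zeta^t$. Suppose that $a_1,a_2$ are constants with $A:=a_2-a_1>0$, that $b_1,b_2\to1$, and that $N(b_1-b_2)\to A$. For every integer $n\in[-1,N]$ there are $p_n\in(0,1)$ and $c_n\in\mathbb R$, with $p_n=1-O(N^{-2})$ and $c_n=-A+o(1)$, such that*

$$c_n+p_nY(t)-X(t)$$

*equals $N^{-4}$ at $t=n$ and is at most $-N^{-4}$ at every other integer $t\in[-1,N]$.*

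*Proof of Lemma 5.4.* Set $1-p_n=(b_1-b_2)/(N\zeta^{-n}-b_2)$ and $\varphi=p_nY-X$. Then $\varphi'(n)=0$, and on $[-1,N]$ we have

$$\varphi''(t)=-(b_1-p_nb_2)\zeta^t/N^2\le-A/(3N^3).$$

Hence $\varphi(t)\le\varphi(n)-2N^{-4}$ at the other integers. Take $c_n=N^{-4}-\varphi(n)$, and note that $\varphi(n)=Y(n)-X(n)-(1-p_n)Y(n)=A+o(1)$. ∎

*The instance for NPG* — Take $\ell=2$ and define

$$X(t)=(q^2-1)\sum_{j\ge1}q^{-2j}v_{t-2j},\qquad Y(t)=\alpha v_{t-1}+\frac{X(t-1)}q.$$

The series converges because $q\zeta>1$ for large $H$. Summing it puts $X$ and $Y$ in the form of Lemma 5.4, with

$$a_1=-\frac{2q^2}{q^2-1},\quad a_2=-1-\frac{2q}{q^2-1},\quad b_1=\frac{q^2-1}{q^2\zeta^2-1},\quad b_1-b_2=\frac{(q-1)(1-\zeta)}{\zeta(q\zeta+1)}.$$

The lemma applies with $A=(q-1)/(q+1)$. For $0\le n\le N$, give every gate in $\mathcal G_n$ the action *decoy $n$*. It has reward $\gamma c_n$ and moves to $h_{n-1}$ with probability $p_n$, and otherwise to the sink.

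Let $\tilde\pi^n$ be the policy that plays loop $n$ at $h_n$, loop $n-1$ at $h_{n-1}$, decoy $n$ on $\mathcal G_n$, and home at all other gates. Its value function $U_n$ vanishes at the sink and satisfies

$$U_n(h_n)=v_n,\qquad U_n(h_{n-1})=v_{n-1},\qquad U_n(g)=\gamma\big(U_n(h)-z_n\mathbf 1\{g\in\mathcal G_n\}\big),$$

where $h$ is the hub of the gate $g$ and $z_n=v_n-c_n-p_nv_{n-1}=1+A+o(1)$. For $n<0$, define functions $U_n$ by the same formulas with $z_n=1+A$. Finally, put $\bar U_t=(q-1)\sum_{j\ge1}q^{-j}U_{t-j}$. Then

$$q\bar U_{t+1}=\bar U_t+(q-1)U_t,\qquad\bar U_t(h_t)=X(t),\qquad\bar U_t(h_{t-1})=Y(t).\tag{12}$$

**Lemma 5.5.** *There are $K$ and $R$, depending only on $q$, such that the following holds for $0\le t\le N$. At every state, the action of $\tilde\pi^t$ maximizes $r+\gamma P\bar U_t$ and exceeds every other action by at least $H^{-5}$.*

*Proof of Lemma 5.5.* At a gate of $h_t$, decoy $n$ exceeds home by $\gamma(c_n+p_nY(t)-X(t))$. At a gate of $h_{t-1}$, every decoy has $n\ne t$. Its excess there is $\gamma(c_n+p_nX(t)-Y(t))$, which is smaller than the previous expression because $X(t)<Y(t)$. Lemma 5.4 therefore proves the claim at the gates, with margin $\gamma N^{-4}\ge H^{-5}$.

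Now consider the hub $h_n$, where $n\in\{t,t-1\}$. By (11), the value of loop $n+2x$ is a term independent of $x$ plus $\omega\Psi_H(x)$, where

$$\Psi_H(x)=v_{n+2x}-v_n-K(q-1)q^{n-t}\sum_jq^{-2j}z_{n-2j}W(n+2x,n-2j).$$

The sum is over $j\ge1$ if $t=n$, and over $j\ge0$ if $t=n+1$. With $K'=K(q-1)(1+A)$, we compare $\Psi_H$ with the concave quadratic

$$\Psi(x)=2x-K'q^{n-t}\sum_jq^{-2j}(2x+2j)(2x+2j-1).$$

Let $\Sigma=\sum_{j\ge0}q^{-2j}(8j+2)$. Direct subtraction gives the following increments.

| | $\Psi(0)-\Psi(-1)$ | $\Psi(1)-\Psi(0)$ |
|---|---|---|
| $t=n$ | $2-K'\Sigma/q^2$ | $2-K'(\Sigma-2)$ |
| $t=n+1$ | $2-K'(\Sigma/q^2-6)/q$ | $2-K'\Sigma/q$ |

A termwise comparison shows that $\Sigma-2>\Sigma/q^2$. We can thus choose $K$ so that

$$\Sigma/q^2<2/K'<\min\{\Sigma-2,\ \Sigma/q\}.$$

In both rows, the first increment is then positive and the second negative. By concavity, there is $\delta=\delta(q)\in(0,1)$ with $\Psi(x)\le\Psi(0)-\delta$ for all integers $x\ne0$. Next choose $R\ge2$ so that $K(q-1)q^{-3}R\ge20$ and, in both cases, $2-2R\le\Psi(0)-1$.

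Lemma 5.3(d) gives $\Psi_H(0)\ge\Psi(0)-o(1)$. The other loops fall into three ranges.

- If $|x|<R$, then $\Psi_H(x)\le\Psi(x)+o(1)$. This follows by truncating the nonnegative series and applying Lemma 5.3(e) to each remaining term.
- If $x\le-R$, dropping the series gives $\Psi_H(x)\le2x+2\le2-2R$.
- If $x\ge R$, keep only the term $j=1$. We have $z_{n-2}\ge1$ and $R\le2x+2\le N+3<RN$. Lemma 5.3(c) gives $\Psi_H(x)\le2x-4x\le-2R$.

Loop $n$ therefore wins by at least $\omega\delta/2\ge H^{-5}$. ∎

It remains to show that the softmax iterates follow these greedy policies.

*Proof of Theorem 4.5.* Add a *trap* state. Give every state an action *stop*, which has reward $-2$ and moves to the trap, and give the trap no other action. Pad the action sets with copies of stop to a common size at most $H$. We do not distinguish between these copies. All other rewards lie in $[-1,1]$, so every policy satisfies

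$$Q^\pi(s,\text{stop})=-2H,\qquad Q^\pi(s,a)\ge-2H+1\quad\text{for }a\ne\text{stop}.\tag{13}$$

Let $t_0$ be the first time with $\Lambda:=\eta_{t_0}/(q-1)\ge H^7$. For large $H$ we have $t_0\ge1$ and $\Lambda\le qH^7$. Define reference policies $\hat\pi^t$ that stop everywhere for $t<t_0$, and that equal $\tilde\pi^{t-t_0}$ for $t_0\le t\le t_0+N$.

Define reference logits at time $t_0$ by $\Theta_{t_0}=\Lambda(r+\gamma P\bar U_0)$ on all actions other than stop. At each state, set the logit of stop $H^2$ below the largest of these, and set it to $0$ at the trap. Extend the logits forwards and backwards in time by

$$\Theta_{t+1}=\Theta_t+\eta_tQ^{\hat\pi^t}.$$

We claim that the action of $\hat\pi^t$ always leads in $\Theta_t$ by at least $H^2$. By (12), $\Theta_{t_0+n}=\Lambda q^n(r+\gamma P\bar U_n)$ on actions other than stop, so Lemma 5.5 gives the required lead among these actions. By (13), each of them gains at least $\eta_t$ on stop at step $t$. Hence stop remains at least $H^2$ behind from time $t_0$ onwards. Before $t_0$, it leads by at least $\eta_{t_0-1}-H^2=\alpha\Lambda-H^2\ge H^2$.

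Take features that span $\Theta_0$, $r$ and all the functions $P(s'|\cdot,\cdot)$. By Lemma 5.3(a), the gates of each hub contribute at most $2k+1$ dimensions. The two hubs, the sink and the trap contribute at most four more. Thus $4k+8$ features suffice. Start NPG at the logits $\Theta_0$. Since $\|\bar U_0\|_\infty=O(1)$ and $\beta_{t_0}\le\Lambda$, we have $\|\Theta_0\|_\infty=O(H^8)$, and so $D_0\le H^9$.

We show by induction that the true logits stay within $1$ of $\Theta_t$ for $t\le t_0+N$, even if they start with an error of $1/2$. When they are within $1$, the policy $\pi^t$ puts mass at most $He^{2-H^2}$ outside the action of $\hat\pi^t$. By (1), the value and action-value functions of $\pi^t$ and $\hat\pi^t$ then differ by at most $3H^3e^{2-H^2}$. The accumulated error in the logits is at most

$$\beta_{t_0+N}\cdot3H^3e^{2-H^2}\le3q^{H+1}H^{10}e^{2-H^2}\le\tfrac12,$$

which closes the induction.

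For $T\le N/2$, it follows that $V^T(h_0)\le N/2+2$. By (10), the gap at $h_0$ is at least $N/2-4$, which still exceeds $1$ after the rewards are rescaled. Since $N\ge c_0H^{1-(3/4)^k}$, this proves the theorem with $|\mathcal A|\le H$.

To obtain $\theta_0=0$ instead, use $\lfloor e^{H^9}\rfloor$ actions. At each state, divide them into copies of the original actions in proportion to $\pi^0(\cdot|s)$, up to rounding. Since $\pi^0\ge e^{-O(H^8)}$, rounding changes each log-probability by less than $1/2$. Under uniform initialization, the total probabilities of these groups follow the same NPG update as before, so the induction applies unchanged. ∎

In the instance above, the averages keep a record of past decoys. Policy iteration keeps no such record, and we use a third hub instead.

*Proof of Theorem 4.6.* Take $\ell=3$, $K=10$ and $R=3$. Give each hub $h_n$ an action *follow*, which has reward $0$ and moves to $h_{n+1}$. Apply Lemma 5.4 with $X(t)=v_{t-1}$ and $Y(t)=v_t$, so that $A=1$.

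Let $\lambda_1=\gamma$ and $\lambda_2=1$. For $-1\le n\le N-2$ and $i\in\{1,2\}$, give each gate in $\mathcal G_{n+i}$ a decoy with index $n$. It has reward $\gamma\lambda_ic_n$ and moves to $h_n$ with probability $\lambda_ip_n$, and otherwise to the sink. Pad the action sets with copies of existing actions. Counting as before, $3(2k+1)+4+1=6k+8$ features suffice.

For $0\le t\le N-1$, let $\pi^t$ play loop $t$ at $h_t$, loop $t-1$ at $h_{t-1}$, and follow at $h_{t+1}$. Let it play the decoys with index $t-1$ on $\mathcal G_t\cup\mathcal G_{t+1}$, and home at the other gates. Then

$$V^t(h_t)=v_t,\qquad V^t(h_{t+1})=\gamma v_{t-1},\qquad V^t(h_{t-1})=v_{t-1}.$$

We check that, for $t\le N-2$, the policy $\pi^{t+1}$ is the unique greedy policy for $Q^t$, up to copies of actions.

Consider a decoy with index $n$. If $n\equiv t\pmod3$, it exceeds home by $\gamma\lambda_i(c_n+p_nv_t-v_{t-1})$, which is positive for $n=t$ and negative otherwise. If $n\not\equiv t\pmod 3$, its excess is at most

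$$\gamma\big(\lambda_ic_n+(1-\gamma)v_{t-1}\big)\le-\gamma/2.$$

So the gates switch as required. The case $n=t-1$ also shows that, in the notation of (11) with $U=V^t$, we have $Z\ge1/2$ on $\mathcal G_t\cup\mathcal G_{t+1}$. At the other gates, $Z=0$.

Next consider the hub $h_n$ with $n\in\{t,t+1\}$. The bracket in (11) equals $v_n$ for $m=n$, and is smaller for $m<n$. For $m>n$ we have $m-n\ge3$, and Lemma 5.3(c) bounds the bracket by $v_m-\frac32(m-n)<v_n$. Loop $n$ is therefore the best loop. It also beats follow. At $h_t$ the two values are $v_t$ and $\gamma^2v_{t-1}$. At $h_{t+1}$ they are $\gamma^2V^t(h_{t+1})+\omega v_{t+1}$ and $V^t(h_{t+1})$, where $V^t(h_{t+1})<v_{t+1}$.

Finally, at $h_{t-1}$ every loop has value at most $v_{t-1}+1/10$. Follow has value $\gamma v_t\ge v_t-1/10$, so it is chosen.

Policy iteration started at $\pi^0$ thus visits $\pi^1,\dots,\pi^{N-1}$. For $T\le N/2$ we have $V^T(h_0)\le N/2+1$, and (10) completes the proof. ∎

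## 6 Conclusion

We have shown that the feature dimension controls the number of iterations of log-linear NPG, but only weakly. The exponent of the horizon is below one in every fixed dimension and approaches one exponentially fast, so the saving ends at $d=\Theta(\log\log H)$. The base of this exponential remains open: our bounds place it between $1/2$ and $(3/4)^{1/4}$. The lower bounds cover every fixed growth ratio and policy iteration. They do not cover ratios tuned to the horizon or step sizes that adapt to the iterates, and it would be interesting to know whether either can do better.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 2021.

C. Alfano and P. Rebeschini. Linear convergence for natural policy gradient with log-linear policy parametrization. arXiv:2209.15382, 2022.

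R. Apfelbaum and M. Sharir. Large complete bipartite subgraphs in incidence graphs of points and hyperplanes. *SIAM Journal on Discrete Mathematics*, 2007.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

Z. Chen and S. T. Maguluri. An approximate policy iteration viewpoint of actor-critic algorithms. *Automatica*, 2025.

J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 2012.

O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.

R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. *IEEE Conference on Decision and Control*, 2012.

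C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.

S. M. Kakade. A natural policy gradient. *Advances in Neural Information Processing Systems*, 2002.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

N. Singer and M. Sudan. Point-hyperplane incidence geometry and the log-rank conjecture. arXiv:2101.09592, 2021.

N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *Advances in Neural Information Processing Systems*, 2020.

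L. Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443, 2022.

R. Yuan, S. S. Du, R. M. Gower, A. Lazaric, and L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.

H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
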